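# Testing Monotone Distributions on Real Cubes for a Hidden Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adamaszek, Czumaj and Sohler (SODA 2010) test whether a monotone distribution on $[0,1]^n$ is uniform with $O(n/\varepsilon^2)$ samples. We ask how far this bound extends when the density may be constant on each cell of a $k\times\dots\times k$ grid, rather than on the whole cube.

For the regular grid their tester still applies, and we show that it is optimal up to an absolute constant for every $k\ge2$ and $\varepsilon\le 1/4$. If the positions of the grid lines are unknown, no nearly linear bound is possible. For every fixed $k\ge 2$, large $n$, and $\varepsilon$ below an absolute constant, the sample complexity is
$$\Theta\big(n^{2-1/k}/\varepsilon^2\big),$$
with no logarithmic gap. For growing $k\le 2^{n^{1/5}}$ it is $k\,n^{2-1/k}/\varepsilon^2$ up to a factor polylogarithmic in $nk$.

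## 1 Introduction.

Most properties of distributions on continuous domains cannot be tested in total variation distance with any finite number of samples. Adamaszek, Czumaj and Sohler [1] asked which ones can, and gave two examples. The first is being supported on $N$ points. The second, extending work of Rubinfeld and Servedio [16] on the Boolean cube, is uniformity of a monotone density on $[0,1]^n$. For the second problem they use $O(n/\varepsilon^2)$ samples. They also obtain this bound on discrete cubes of any side length, by viewing a discrete distribution as a density that is constant on the cells of a grid.

We study the question that joins these examples: *is a given monotone continuous distribution really a discrete one, spread over the cells of a grid?* The distributions with this property form a family with exponentially many parameters. Nevertheless, the property can be tested with polynomially many samples, and we determine the polynomial.

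### 1.1 Grids, histograms, and ε-farness.

A density $f$ on the unit cube is *monotone* if it is nondecreasing in each coordinate. We ignore the boundary of the cube, so $f$ may be unbounded. Marginals of monotone densities are monotone.

**Definition 1.** A *$k$-grid* is a tuple $(P_1,\dots,P_n)$ of partitions of $[0,1]$, each into at most $k$ intervals. Its *cells* are the boxes $I_1\times\dots\times I_n$ with $I_i\in P_i$. The grid is *regular* if all intervals have length $1/k$.

**Definition 2.** A density is a *histogram* on a grid if it is almost everywhere constant on each cell. It is *$k$-discrete* if it is a histogram on some $k$-grid.

**Definition 3.** A density $f$ is *$\varepsilon$-far* from a class of densities if $\frac12\int|f-h|\ge\varepsilon$ for every $h$ in the class.

A tester receives independent samples from a density that is promised to be monotone. It must accept members of the class and reject $\varepsilon$-far densities, each with probability at least $2/3$. As in [1], samples are exact real vectors and we count only samples. Let $S(n,k,\varepsilon)$ be the least number of samples needed to test $k$-discreteness. The case $k=1$ is uniformity testing; our results concern $k\ge2$.

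### 1.2 Main contribution: The price of an unknown grid.

For the regular grid the answer is $\Theta(n/\varepsilon^2)$, uniformly in $k\ge2$ and $\varepsilon\le1/4$ (Theorem 2.1). For an unknown grid, each value of $k$ has its own exponent.

**Theorem 1.1.** *There are absolute constants $c,C,n_0>0$ with the following property. Let $k\ge2$ and $L=\min\{k,\lceil\log_2(nk)\rceil\}$.*

1. *For all $n\ge1$ and $0<\varepsilon<1$,*
$$S(n,k,\varepsilon)\le C\,L^{5}\cdot k\,n^{2-1/k}/\varepsilon^2 .$$
2. *If $n\ge n_0$, $k\le2^{n^{1/5}}$ and $0<\varepsilon\le1/3200$, then*
$$S(n,k,\varepsilon)\ge c\,L^{-9}\cdot k\,n^{2-1/k}/\varepsilon^2 .$$

*In particular, $S(n,k,\varepsilon)=\Theta_k(n^{2-1/k}/\varepsilon^2)$ in the range of part 2.*

Thus recognizing a Boolean distribution with unknown thresholds takes order $n^{3/2}/\varepsilon^2$ samples, and recognizing a ternary one takes order $n^{5/3}/\varepsilon^2$. Neither the linear dependence on $n$ in [1] nor the independence of the side length survives when the grid is hidden.

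The exponent has a short explanation. A monotone function has at most $k$ steps exactly when its derivative is supported on at most $k-1$ points. The support tester of [1] would look for $k$ distinct points, but we cannot sample from a derivative. Instead we construct a bounded function of $k$ samples whose expectation is a weighted count of $k$-tuples of distinct jumps. With $s$ samples, an axis that contributes $\varepsilon/n$ to the distance gives a signal of order $(\varepsilon\sqrt s/n)^k$. The $n$ signals together exceed the noise $\sqrt n$ when $s\approx n^{2-1/k}/\varepsilon^2$. The work lies in controlling the variance caused by large jumps and the dependence between coordinates.

### 1.3 Earlier work.

Histogram testing was introduced by Indyk, Levi and Rubinfeld [8]. On a line of $m$ points, with no shape promise, Canonne, Diakonikolas, Kane and Liu [3] showed that the complexity is $\widetilde\Theta(\sqrt{mk}/\varepsilon+k/\varepsilon^2+\sqrt m/\varepsilon^2)$, which is unbounded as $m\to\infty$. Diakonikolas, Kane and Peebles [6] test identity in fixed dimension when the input is promised to be a histogram. Gao, Han and Zhang [7] estimate monotone step signals in one dimension. We know of no earlier study of $S(n,k,\varepsilon)$ for $k\ge2$.

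The closest high-dimensional result is due to Lee, Nadimpalli, Qiao and Rubinfeld [9]. They show that uniformity testing of unate distributions on the Boolean cube takes $\widetilde\Theta(n^{3/2})$ samples for constant $\varepsilon$. Their problem also has a hidden parameter on each axis, an orientation, that is too expensive to learn.

We use several known ideas. Detecting the number of atoms of a measure by a polynomial in that measure is the principle behind moment determinants [11]. Our lower bound combines four devices: random monotone distributions that imitate a product distribution [16], geometrically growing weights that enforce monotonicity [4], a split of the variables into controlling and controlled ones [13], and moment matching [10, 14, 17].

## 2 Warm-up: The regular grid.

We use two facts from [1]. By Theorem 3.1 there, a monotone density at total variation distance $\varepsilon$ from uniform satisfies $\mathbf E\|x\|_1\ge(n+\varepsilon)/2$. By the proofs of Lemmas 3.1 and 3.2 there, $O(n/\varepsilon^2)$ samples distinguish the uniform distribution from any distribution on the cube that satisfies this inequality.

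**Theorem 2.1.** *Let $n\ge1$, $k\ge2$ and $0<\varepsilon\le1/4$. Testing whether a monotone density is a histogram on the regular $k$-grid has sample complexity $\Theta(n/\varepsilon^2)$, with absolute constants.*

*Proof.* Replace each sample $x$ by the vector $z$ of fractional parts of $kx$. If $f$ is a histogram, then $z$ is uniform. Suppose $f$ is $\varepsilon$-far. Its conditional densities on the cells are monotone, and their distances from uniform, weighted by cell mass, average at least $\varepsilon$. Hence $\mathbf E\|z\|_1\ge(n+\varepsilon)/2$, and the tester of [1] applies.

For the lower bound, let $q(x)\propto\prod_i3^{\lfloor kx_i\rfloor}$. This is a monotone histogram in which every cell $\alpha$ has mass $p_\alpha\le(3/4)^n$. Choose directions $i(\alpha)\in[n]$ independently and uniformly. Split each cell $\alpha$ in half along direction $i(\alpha)$. Let $f=(1+2\varepsilon)q$ on the upper half and $f=(1-2\varepsilon)q$ on the lower half. Then $f$ is $\varepsilon$-far from every histogram on the grid. It is monotone because $(1+2\varepsilon)/(1-2\varepsilon)\le3$.

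Compare $s\le n/(100\varepsilon^2)$ samples from the random $f$ with $s$ samples from $q$. If $i'$ is an independent copy of the directions, then
$$1+\chi^2=\mathbf E\Big(1+4\varepsilon^2\sum_\alpha p_\alpha\mathbf 1[i(\alpha)=i'(\alpha)]\Big)^s\le\prod_\alpha\Big(1+\frac{e^{4s\varepsilon^2p_\alpha}-1}{n}\Big)\le e^{8s\varepsilon^2/n}\le e^{0.08}.$$
Here we used $4s\varepsilon^2p_\alpha\le1$. The total variation distance is at most $\frac12\sqrt{\chi^2}<1/3$, so no tester succeeds. □

## 3 Testing discreteness on an unknown grid.

We first express farness in terms of marginals. For a monotone density $g$ on $(0,1)$, let $\nu_g$ be the nonnegative measure on $[0,1)$ with $g(x)=\nu_g([0,x])$ almost everywhere. For an interval $I=(a,b)\subseteq(0,1)$, define the tent function
$$\tau_I(t)=\max\{0,\min(t-a,b-t)\}.$$
Let $\theta_g(I)$ be the mass of the right half of $I$ minus the mass of its left half. Checking on the functions $\mathbf 1[x\ge t]$ and using linearity gives
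$$\theta_g(I)=\int\tau_I\,d\nu_g .$$
So $\theta_g(I)$ is nonnegative and monotone under inclusion. It is also continuous in the endpoints of $I$. Define
$$D(g)=\inf_{P}\sum_{I\in P}\theta_g(I),\qquad \delta(g)=\sup_{I_1,\dots,I_k}\ \min_j\theta_g(I_j).$$
Here $P$ ranges over partitions into at most $k$ intervals, and $I_1,\dots,I_k$ range over disjoint, possibly empty, open intervals. Both quantities vanish if $g$ has at most $k$ steps.

**Lemma 3.1.** *Let $f$ be monotone with marginals $g_1,\dots,g_n$. Let $f_G$ be obtained by averaging $f$ over the cells of a grid $G=(P_1,\dots,P_n)$. Then*
$$\tfrac12\|f-f_G\|_1\le\sum_i\sum_{I\in P_i}\theta_{g_i}(I).$$
*Consequently, if $f$ is $\varepsilon$-far from $k$-discrete, then*
$$\sum_iD(g_i)\ge\varepsilon.\tag{3.1}$$

*Proof.* Let $A_i$ average in coordinate $i$ over the intervals of $P_i$. These operators are $L_1$-contractions and $f_G=A_1\cdots A_nf$, so $\|f-f_G\|_1\le\sum_i\|f-A_if\|_1$.

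For $t\in I=(a,b)$, the $L_1(I)$-distance of $\mathbf 1[x\ge t]$ from its average is $2(t-a)(b-t)/(b-a)\le2\tau_I(t)$. By the triangle inequality, any nonnegative monotone integrable $g$ is within $2\theta_g(I)$ of its average on $I$. Apply this on every line in direction $i$ and integrate over the lines. Since $\theta_g(I)$ is linear in $g$, we get $\|f-A_if\|_1\le2\sum_{I\in P_i}\theta_{g_i}(I)$. □

**Lemma 3.2.** *For every monotone density $g$ there are $k$ disjoint open intervals with $\theta_g=\delta(g)$. There is also a partition into at most $k$ intervals with $\theta_g\le\delta(g)$. In particular, $D(g)\le k\,\delta(g)$.*

*Proof.* The supremum defining $\delta(g)$ is attained by compactness. Shrinking the optimal intervals gives the first claim.

Fix $\delta'>\delta(g)$. Starting from the left, cut off intervals with $\theta_g=\delta'$ for as long as the remainder has $\theta_g>\delta'$. Fewer than $k$ intervals can be cut off. This gives a partition into at most $k$ intervals with $\theta_g\le\delta'$. Let $\delta'\downarrow\delta(g)$ and pass to a convergent subsequence of partitions. □

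The next theorem supplies our test statistic. We prove it in Section 5. Call $\rho:[0,1]\to[0,\infty)$ *admissible* if it is 1-Lipschitz, positive on $(0,1)$, and zero at both endpoints.

**Theorem 3.1.** *For every admissible $\rho$ there is an explicit function $\varphi_\rho:[0,1]^k\to[-4^k,4^k]$ with the following properties. For monotone densities $g_1,\dots,g_k$, put $\Phi_\rho(g_1,\dots,g_k)=\int\varphi_\rho(x)\prod_jg_j(x_j)\,dx$.*

*(a) We have $\Phi_\rho\ge0$. Equality holds if all the $g_j$ are constant on the intervals of one partition into at most $k$ intervals.*

*(b) If $I_1,\dots,I_k$ are disjoint open intervals, ordered from left to right, and $\tau_{I_j}\le\rho$ for all $j$, then $\Phi_\rho\ge3^{-k}\prod_j\theta_{g_j}(I_j)$.*

*(c) For every $J\subseteq[k]$ and all values of $(x_j)_{j\in J}$,*
$$\Big|\int\varphi_\rho(x)\prod_{j\notin J}g_j(x_j)\,dx_j\Big|\le4^k\prod_{j\notin J}\int\rho\,d\nu_{g_j}.$$

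Part (b) gives a signal when $\rho$ is large enough. Part (c) bounds the variance when $\rho$ is small near large jumps. The tester spends one batch of samples on choosing $\rho$.

For $u\in\mathbb R^n$, write $\|u\|_*=(\frac1n\sum_i|u_i|^{2k})^{1/(2k)}$. Set
$$s=\big\lceil10^9k^5n^{2-1/k}/\varepsilon^2\big\rceil,\qquad V=\sqrt n\,(280k^{3/2})^k .$$

**Testing $k$-discreteness:**

- Draw batches $0,1,\dots,k$ of $s$ samples each. Let $x^{j,a}$ be sample $a$ of batch $j$.
- For each $i$, let $\hat G_i$ be the empirical distribution function of coordinate $i$ in batch $0$. Put $\hat\theta_i((a,b))=\hat G_i(b)-2\hat G_i(\frac{a+b}2)+\hat G_i(a)$. Define $\hat\delta_i$ from $\hat\theta_i$ as $\delta(g)$ was defined from $\theta_g$.
- If $\|\sqrt s\,\hat\delta\|_*>9\sqrt k$, then **Reject**.
- For each $i$, set $\lambda_i=\hat\delta_i+16/\sqrt s$ and
$$\rho_i(t)=\sup\{\tau_I(t):\hat\theta_i(I)\le\lambda_i\},\qquad T_i=s^{-k/2}\sum_{a\in[s]^k}\varphi_{\rho_i}\big(x_i^{1,a_1},\dots,x_i^{k,a_k}\big).$$
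- If $\sum_iT_i>10V$, then **Reject**; otherwise **Accept**.

Each $\rho_i$ is almost surely admissible. It is a supremum of tents, and every short enough interval has $\hat\theta_i\le1/s\le\lambda_i$.

In the analysis, $g_i$ is the $i$th marginal of the input, $\delta_i=\delta(g_i)$, and $e_i=\sup_I|\hat\theta_i(I)-\theta_{g_i}(I)|$. Thus $|\hat\delta_i-\delta_i|\le e_i$. The Dvoretzky–Kiefer–Wolfowitz inequality [12] says that an empirical distribution function has uniform error above $x/\sqrt s$ with probability at most $2e^{-2x^2}$. Hence
$$\Pr[\sqrt s\,e_i>x]\le2e^{-x^2/8}.\tag{3.2}$$
Integrating gives $\mathbf E(\sqrt s\,e_i)^{2k}\le2\cdot8^kk!\le(3\sqrt k)^{2k}$. By Markov's inequality, the event
$$\mathcal E=\{\|\sqrt s\,e\|_*\le9\sqrt k\}$$
has probability at least $1-3^{-2k}\ge80/81$.

**Lemma 3.3.** *Suppose that batch $0$ satisfies $\mathcal E$ and does not cause the first rejection. Conditionally on this batch, $\sum_i\mathbf E\,T_i^2\le V^2$.*

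*Proof.* Let $R_i=\int\rho_i\,d\nu_{g_i}$. In the expansion of $T_i^2$, at most $s^{2k-|J|}$ pairs of index vectors agree exactly on a given set $J\subseteq[k]$. For such a pair, the product of the two values of $\varphi_{\rho_i}$ has expectation at most $16^kR_i^{2(k-|J|)}$, by Theorem 3.1(c). Summing over $J$ gives
$$\mathbf E\,T_i^2\le16^k(1+sR_i^2)^k\le 16^k(1+\sqrt sR_i)^{2k}.\tag{3.3}$$

To bound $R_i$, take the partition $P$ of Lemma 3.2 for $g_i$. For each of its cut points $a$, including $0$ and $1$, let $W_a=(a-\rho_i(a),a+\rho_i(a))$. The intervals $W_0$ and $W_1$ are empty. Every strictly shorter interval with the same center as $W_a$ lies in some $I$ with $\hat\theta_i(I)\le\lambda_i$. By continuity, $\theta_{g_i}(W_a)\le\lambda_i+e_i$.

If $a$ is the cut point nearest to $t$, then
$$\rho_i(t)\le\rho_i(a)+|t-a|\le\tau_{W_a}(t)+2|t-a|=\tau_{W_a}(t)+2\sum_{I\in P}\tau_I(t).$$
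Integration gives $R_i\le(k-1)(\lambda_i+e_i)+2k\delta_i$. Since $\delta_i\le\hat\delta_i+e_i$,
$$1+\sqrt sR_i\le k\big(16+3\sqrt s\,\hat\delta_i+3\sqrt s\,e_i\big).$$
Therefore $\|1+\sqrt sR\|_*\le k(16+54\sqrt k)\le70k^{3/2}$. Summing (3.3) over $i$ proves the lemma. □

The variables $T_i$ are dependent, so Lemma 3.3 does not directly bound the variance of their sum. We deal with this by exposing the coordinates one at a time.

**Theorem 3.2.** *For $n\ge1$, $k\ge2$ and $0<\varepsilon<1$, the algorithm tests $k$-discreteness of monotone densities with $O(k^6n^{2-1/k}/\varepsilon^2)$ samples.*

*Proof.* Regard the $T_i$ as defined even if the first rejection occurs. Let $\mathcal F_i$ be generated by batch $0$ and the first $i$ coordinates of all other samples. Put $\mu_i=\mathbf E[T_i\mid\mathcal F_{i-1}]$. The $T_i-\mu_i$ are martingale differences. So for any batch $0$ as in Lemma 3.3, Chebyshev's inequality gives
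$$\Pr\Big[\Big|\sum_iT_i-\sum_i\mu_i\Big|>10V\ \Big|\ \mathcal F_0\Big]\le\frac1{100}.\tag{3.4}$$

Given $\mathcal F_{i-1}$, the $i$th coordinates of the $ks$ samples are independent, and each has a monotone conditional density. Let $\bar g_{i,j}$ be the average of these densities over batch $j$. By multilinearity and Theorem 3.1(a),
$$\mu_i=s^{k/2}\,\Phi_{\rho_i}(\bar g_{i,1},\dots,\bar g_{i,k})\ge0 .$$

*Suppose $f$ is a histogram on the $k$-grid $(P_1,\dots,P_n)$.* Then $\hat\delta_i\le e_i$, so the first rejection does not occur on $\mathcal E$. All the $\bar g_{i,j}$ are constant on the intervals of $P_i$, so $\mu_i=0$. By (3.4), the tester rejects with probability at most $1/81+1/100$.

*Suppose $f$ satisfies (3.1).* Lemma 3.2 gives $\sum_i\delta_i\ge\varepsilon/k$. Call $i$ *heavy* if $\delta_i\ge\varepsilon/(2kn)$. The heavy $\delta_i$ sum to at least $\varepsilon/(2k)$, so by convexity
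$$U:=\sum_{i\text{ heavy}}\delta_i^k\ge n\Big(\frac{\varepsilon}{2kn}\Big)^k .$$

For a heavy $i$, fix ordered disjoint intervals $I_1,\dots,I_k$ with $\theta_{g_i}(I_j)=\delta_i$. Call $i$ *successful* if $e_i\le8/\sqrt s$ and $\theta_{\bar g_{i,j}}(I_j)\ge\delta_i/2$ for all $j$. Each $\theta_{\bar g_{i,j}}(I_j)$ is an average of $s$ independent $[0,1]$-valued variables with mean $\delta_i$. By (3.2) and Chebyshev's inequality, $i$ is unsuccessful with probability at most
$$2e^{-8}+\frac{4k}{s\delta_i}\le\frac1{100}.$$

If $i$ is successful, then $\hat\theta_i(I_j)\le\delta_i+e_i\le\hat\delta_i+2e_i\le\lambda_i$. Hence $\tau_{I_j}\le\rho_i$, and Theorem 3.1(b) gives $\mu_i\ge(\sqrt s\,\delta_i/6)^k$. By Markov's inequality, the successful coordinates carry at least half of $U$ with probability at least $49/50$. In that case
$$\sum_i\mu_i\ge\frac n2\Big(\frac{\varepsilon\sqrt s}{12kn}\Big)^k\ge\frac{7^k}2\,V>20V .$$
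By (3.4), the tester accepts with probability at most $1/81+1/100+1/50<1/3$. □

### 3.1 Large $k$.

When $k$ exceeds $\log n$, estimating every marginal separately is good enough.

**Theorem 3.3.** *For $n\ge1$, $k\ge2$ and $0<\varepsilon<1$, we have $S(n,k,\varepsilon)=O(kn^2/\varepsilon^2)$.*

*Proof.* Draw $s$ samples, and define $\hat D_i$ from $\hat\theta_i$ as $D(g)$ was defined from $\theta_g$. For any partition $P$ we have $\sum_{I\in P}\theta_g(I)=2\int_Ag-1$, where $A$ is the union of the right halves. Unions of $k$ intervals have VC dimension $2k$. Over a class of VC dimension $v$, the expected uniform error of the empirical measure is $O(\sqrt{v/s})$ [5, Chapters 3–4]. Thus
$$\mathbf E\sum_i|\hat D_i-D(g_i)|=O(n\sqrt{k/s}).$$
By (3.1) and Markov's inequality, comparing $\sum_i\hat D_i$ with $\varepsilon/2$ succeeds for some $s=O(kn^2/\varepsilon^2)$. □

Part 1 of Theorem 1.1 follows. If $L=k$, use Theorem 3.2. Otherwise $n^{1/k}\le2$, and we use Theorem 3.3.

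## 4 Lower bound.

**Theorem 4.1.** *There are absolute constants $c,n_0>0$ such that the following holds. Let $n\ge n_0$ and $0<\varepsilon\le1/3200$. Let $r$ be an integer with $1\le r\le k-1$ and $384r^4\le\lfloor n/10\rfloor$, and put $B=\lfloor k/(r+1)\rfloor$. Then*
$$S(n,k,\varepsilon)\ge\frac{c\,B\,n^2}{r^8\,\varepsilon^2\,(nB)^{1/(r+1)}} .$$

To obtain part 2 of Theorem 1.1, take $r=L-1$. This is allowed when $k\le2^{n^{1/5}}$ and $n$ is large. If $L=k$, then $B=1$. Otherwise $B\ge k/(2L)$ and $(nB)^{1/L}\le2$. Both cases give the stated bound.

Throughout this section,
$$d=\lfloor n/10\rfloor,\qquad N=64r,\qquad M=6Nr^2,\qquad\eta=1600\varepsilon\le\tfrac12 .$$
Terms $o(1)$ tend to zero as $n\to\infty$, uniformly in the other parameters.

### 4.1 Jump patterns with equal moments.

Let $\mathcal V$ be the set of vectors in $[0,M]^N$ with at most $r$ nonzero entries. Let $\mathbf 1$ be the all-ones vector. Every vector in $\mathcal V\cup\{\mathbf 1\}$ has coordinate sum at most $rM=384r^4\le d$.

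**Lemma 4.1.** *There are finitely supported distributions $\pi_0$ on $\mathcal V$ and $\pi_1$ on $\mathcal V\cup\{\mathbf 1\}$ that agree on all polynomials of degree at most $r$, with $\pi_0(\{0\})\ge1/2$ and $\pi_1(\{\mathbf 1\})\ge1/4$.*

*Proof.* Let $Q$ be a polynomial of degree at most $r$ with $|Q|\le1$ on $\mathcal V$, and let $Q_j$ be its homogeneous part of degree $j$. For $E\subseteq[N]$ with $|E|\le r$, the polynomial $u\mapsto Q(u\mathbf 1_E)$ is bounded by $1$ on $[0,M]$. Markov's polynomial inequality [2] states that $\|p'\|_\infty\le(2r^2/M)\|p\|_\infty$ on this interval when $\deg p\le r$. Applying it $j$ times gives
$$|Q_j(\mathbf 1_E)|\le(3N)^{-j}/j!.$$

Checking on monomials shows that
$$Q_j(\mathbf 1)=\sum_{|E|\le j}\ \sum_{E'\subseteq E}(-1)^{|E\setminus E'|}Q_j(\mathbf 1_{E'}).$$
The sum has at most $(2N+1)^j\le(3N)^j$ terms. Hence $|Q(\mathbf 1)|\le\sum_j1/j!<3$.

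Let $m(v)$ be the vector of all monomials of degree at most $r$ evaluated at $v$. By the separation theorem, $m(\mathbf 1)$ lies in three times the convex hull of $\{\pm m(v):v\in\mathcal V\}$. So there is a finitely supported signed measure $\sigma=\sigma^+-\sigma^-$ on $\mathcal V$, of total variation norm at most $3$, with $\int Q\,d\sigma=Q(\mathbf 1)$ whenever $\deg Q\le r$.

Taking $Q=1$ shows that $\sigma^+$ has mass between $1$ and $2$. The measure obtained from $\sigma^-$ by adding a unit atom at $\mathbf 1$ has the same mass. Normalize these two measures, and mix each in equal parts with the point mass at $0$. □

### 4.2 The hard distributions.

A *staircase with $m$ steps and ratio $R$* is a density on $[0,1]$ that is constant on $m$ consecutive intervals of mass $1/m$ each, and grows by the factor $R$ from each interval to the next. Let $p$ be the staircase with $k$ steps and ratio $3^d$. Let $q$ be the staircase with $B$ steps and ratio $3$.

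Write a point of the cube as $(y,x)\in[0,1]^{n-d}\times[0,1]^d$. The steps of $p$ containing the coordinates of $y$ form its *address* $\alpha(y)$. There are $A=k^{n-d}$ addresses. We call the steps of $q$ *blocks*. Let $b(x_i)\in[B]$ be the block containing $x_i$, and let $z(x_i)\in[0,1]$ be the relative position of $x_i$ in that block.

Put $\psi_0=0$. For $\ell\in[N]$, let $\psi_\ell(z)$ be $\mathbf 1[z\ge(\ell-\frac12)/N]$ minus its mean on $[0,1]$. For $\kappa\in\{0,1\}$, *ensemble $\kappa$* generates a density as follows.

- For each $(i,b)\in[d]\times[B]$, independently draw $v_{i,b}\sim\pi_\kappa$.
- For each $(\alpha,i,b)$, independently draw a label $\xi_{\alpha,i,b}\in\{0,\dots,N\}$. It equals $\ell\ge1$ with probability $v_{i,b}(\ell)/d$.
- Output
$$f(y,x)=\prod_jp(y_j)\prod_{i=1}^dq_{\alpha(y),i}(x_i),\qquad q_{\alpha,i}(t)=q(t)\Big(1+\eta\,\psi_{\xi_{\alpha,i,b(t)}}(z(t))\Big).$$

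Each $q_{\alpha,i}$ is a density, and the factor multiplying $q$ lies in $[1/2,3/2]$. This factor is nondecreasing within a block. At a block boundary, the growth of $q$ compensates for any drop. Likewise, the growth of $p$ compensates for the change in all $d$ factors when the address increases. So $f$ is always monotone.

In ensemble $0$, each block on each axis has at most $r$ possible jump positions, and these are common to all addresses. Since $B(r+1)\le k$, the density $f$ is $k$-discrete.

**Lemma 4.2.** *In ensemble $1$, the density $f$ is $\varepsilon$-far from $k$-discrete with probability $1-o(1)$.*

*Proof.* The *site* $(i,b,\ell)$ is the $\ell$th of $N$ equal subintervals of block $b$ on axis $i$. Call it *full* if $v_{i,b}=\mathbf 1$. Call it *active at $\alpha$* if $\xi_{\alpha,i,b}=\ell$; in that case $q_{\alpha,i}$ jumps at its midpoint.

By Hoeffding's inequality, there are at least $dBN/8=8dBr$ full sites, except with probability $e^{-dB/32}$. Fix such vectors $v$.

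Consider a set $F$ of at least $4dBr$ full sites. The number of its sites that are active at $\alpha$ is a sum of independent indicators, one for each $(i,b)$. Its mean is at least $4Br\ge4$. By the Chernoff bound, this number is at least $2Br$ with probability at least $1-e^{-1/2}>1/3$. When this happens, call $\alpha$ *good for $F$*.

Labels at different addresses are independent. So at least $A/4$ addresses are good for $F$, except with probability $e^{-A/72}$. There are at most $2^{64dk}$ sets $F$, and $A\ge k\,2^{0.9n-1}$. Hence, with probability $1-o(1)$, every such $F$ has at least $A/4$ good addresses. Assume this.

Let $h$ be a histogram on any $k$-grid. The grid cuts the interior of at most $d(k-1)<4dBr$ sites. Let $F$ consist of the full sites that are not cut, so $|F|\ge4dBr$. Fix $y$ whose address $\alpha$ is good for $F$.

Products of sites, one from each axis, tile $[0,1]^d$ into boxes. Call a box *split* if one of its sides belongs to $F$ and is active at $\alpha$. Given $y$, the coordinates of $x$ are independent, and every site has probability at least $1/(2BN)=1/(128Br)$. So $x$ lies in a split box with conditional probability at least $1-e^{-1/64}\ge1/65$.

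In a split box, choose such a side, and consider a segment crossing the box parallel to it. On almost every such segment $h$ is constant. The density $f$ takes values $Ku$ and $K(u+\eta)$ on the two halves, for some $K>0$ and $u+\eta\le3/2$. Thus $\int|f-h|\ge\frac\eta3\int f$ on the segment, and hence on the box. Since addresses are equally likely,
$$\frac12\|f-h\|_1\ge\frac12\cdot\frac\eta3\cdot\frac14\cdot\frac1{65}=\frac\eta{1560}>\varepsilon.\qquad□$$

### 4.3 Indistinguishability.

Set
$$\gamma=384r^4\eta/d\le\eta,\qquad s_*=B\gamma^{-2}(400dB)^{-1/(r+1)},$$
and let $s\le s_*$. Note that $s\eta^2\le kn^2$. Averaging $f$ over the labels, with $v$ fixed, gives the product density
$$\bar f_v(y,x)=\prod_jp(y_j)\prod_i\bar q_i(x_i),\qquad\bar q_i(t)=q(t)\big(1+w_{v_{i,b(t)}}(z(t))\big).$$
Here $w_u=\frac\eta d\sum_\ell u(\ell)\psi_\ell$. This function is linear in $u$, has mean zero, and satisfies $|w_u|\le\gamma$.

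**Lemma 4.3.** *For every fixed $v$, the law of $s$ samples from the randomly labelled $f$ is within $o(1)$ in total variation of the law of $s$ samples from $\bar f_v$.*

*Proof.* Let primes denote an independent choice of labels. Put
$$\zeta_{\alpha,i}=\int\frac{(q_{\alpha,i}-\bar q_i)(q'_{\alpha,i}-\bar q_i)}{\bar q_i},\qquad Z_\alpha=\prod_i(1+\zeta_{\alpha,i})-1 .$$
Then $\int ff'/\bar f_v=1+\frac1A\sum_\alpha Z_\alpha$, and the $Z_\alpha$ are independent with mean zero.

Since $|q_{\alpha,i}-\bar q_i|\le2\eta q$ and $\bar q_i\ge q/2$, we have $|\zeta_{\alpha,i}|\le8\eta^2\le2$. Hence $|Z_\alpha|\le8\eta^2d\,3^d$. By Hoeffding's lemma, the divergence between the two laws satisfies
$$1+\chi^2=\mathbf E\Big(1+\frac1A\sum_\alpha Z_\alpha\Big)^s\le\exp\Big(\frac{32(s\eta^2)^2d^2\,9^d}{A}\Big)\le\exp\Big(\frac{32\,n^6\,9^{n/10}}{2^{0.9n-2}}\Big)=1+o(1).\qquad□$$

**Lemma 4.4.** *The laws of $s$ samples from $\bar f_v$, with $v$ drawn as in ensemble $0$ and as in ensemble $1$, are within $1/10$ in total variation.*

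*Proof.* Reveal $y$ and all block indices for every sample. Their law does not depend on $v$. Conditionally on them, the relative positions form independent groups, one for each $(i,b)$. A group of size $m$ has density
$$\Lambda_\kappa(z_1,\dots,z_m)=\mathbf E_{u\sim\pi_\kappa}\prod_{a=1}^m(1+w_u(z_a)).$$
The atom of $\pi_0$ at zero gives $\Lambda_0\ge1/2$.

Expand $\Lambda_1-\Lambda_0$ over subsets of $[m]$. Different subsets give orthogonal terms in $L_2([0,1]^m)$. Subsets of size at most $r$ give zero, by Lemma 4.1. A subset of size $j$ gives a term bounded by $2\gamma^j$. Therefore
$$\mathrm{KL}(\Lambda_1\|\Lambda_0)\le\int\frac{(\Lambda_1-\Lambda_0)^2}{\Lambda_0}\le8\sum_{j>r}\binom mj\gamma^{2j}.$$

The size $m$ is binomial with parameters $s$ and $1/B$, so $\mathbf E\binom mj\le(s/B)^j/j!$. Since $s\gamma^2/B\le1$, the chain rule bounds the total divergence by
$$8dB\sum_{j>r}\frac{(s\gamma^2/B)^j}{j!}\le8dB\,(s\gamma^2/B)^{r+1}\le\frac1{50}.$$
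Pinsker's inequality finishes the proof. □

*Proof of Theorem 4.1.* A tester accepts ensemble $0$ with probability at least $2/3$. By Lemma 4.2, it accepts ensemble $1$ with probability at most $1/3+o(1)$. If it uses at most $s_*$ samples, Lemmas 4.3 and 4.4 show that these probabilities differ by at most $1/10+o(1)$. This is impossible for large $n$. Thus $S(n,k,\varepsilon)>s_*$, which gives the claimed bound. □

## 5 The key construction and the proof of Theorem 3.1.

Let $\Delta=\{t:0<t_1<\dots<t_k<1\}$, and put $t_0=0$ and $t_{k+1}=1$. For $t\in\Delta$ and $u\in(0,\infty)^k$, define
$$H(t,u)=\prod_{j=1}^k\Big(\frac1{t_j-t_{j-1}}+\frac1{t_{j+1}-t_j}+\frac1{u_j}\Big)^{-1}.$$
Let $h_j(t)$ be the $j$th factor evaluated at $u_j=\rho(t_j)$. Then
$$\tfrac13m_j\le h_j(t)\le m_j,\qquad\text{where } m_j=\min\{t_j-t_{j-1},\ t_{j+1}-t_j,\ \rho(t_j)\}.\tag{5.1}$$

Set $\rho'=0$ wherever $\rho$ is not differentiable. For $J\subseteq[k]$ and $t\in\Delta$, let
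$$K_J(t)=\Big[\prod_{j\in J}(\partial_{t_j}+\beta_j\partial_{u_j})H\Big](t,u)\quad\text{evaluated at } u_j=\rho(t_j),\ \beta_j=\rho'(t_j).$$
The $\beta_j$ are treated as constants during differentiation. Put $K_J=0$ outside $\Delta$. Thus $K_\emptyset=\prod_jh_j$ on $\Delta$. Our statistic is
$$\varphi_\rho=(-1)^kK_{[k]} .$$

The point of this definition is that differentiating in $t_j$ costs only the factor $h_j$, however closely the points cluster.

**Lemma 5.1.** *For $t\in\Delta$ and $J\subseteq[k]$, we have $|K_J(t)|\le4^k\prod_{j\notin J}h_j(t)$.*

*Proof.* Fix $t$, and fix $u$ and $\beta$ as above. Consider
$$F(z)=H\big(t+z,\ (u_j+\beta_jz_j)_j\big)$$
on the complex polydisc $|z_j|<h_j/2$. By (5.1) and $|\beta_j|\le1$, every gap $t_j-t_{j-1}$ and every $u_j$ gets multiplied by some $1+\omega$ with $|\omega|<1$. For such $\omega$ we have $\operatorname{Re}\frac1{1+\omega}>\frac12$.

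So the $j$th sum of reciprocals has real part greater than $1/(2h_j)$. Hence $F$ is holomorphic on the polydisc and $|F|\le2^k\prod_jh_j$. Cauchy's estimate gives
$$|K_J(t)|=\Big|\Big(\prod_{j\in J}\partial_{z_j}\Big)F(0)\Big|\le2^k\prod_jh_j\prod_{j\in J}\frac2{h_j}\le4^k\prod_{j\notin J}h_j.\qquad□$$

**Lemma 5.2.** *For $j\notin J$ and every $t\in[0,1]^k$,*
$$K_J(t)=-\int_{t_j}^1K_{J\cup\{j\}}(t_1,\dots,t_{j-1},x,t_{j+1},\dots,t_k)\,dx .$$

*Proof.* Fix all variables except $t_j$. If they are not strictly increasing in $(0,1)$, both sides vanish. Otherwise $K_J$ is locally Lipschitz in $t_j\in(t_{j-1},t_{j+1})$, and by the chain rule its derivative is $K_{J\cup\{j\}}$ almost everywhere.

By Lemma 5.1 this derivative is bounded. By the same lemma, $K_J$ tends to zero at both ends of the interval, because $h_j$ does. So $K_J$, extended by zero, is Lipschitz on $[0,1]$ and vanishes at $1$. The identity follows. □

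*Proof of Theorem 3.1.* Lemma 5.1 gives $|\varphi_\rho|\le4^k$. For each $j\notin J$, write $g_j(x_j)=\int\mathbf 1[t_j\le x_j]\,d\nu_{g_j}(t_j)$. Fubini's theorem applies because $\varphi_\rho$ is bounded and the $g_j$ are integrable. Using Lemma 5.2 once for each $j\notin J$, we obtain
$$\int\varphi_\rho(x)\prod_{j\notin J}g_j(x_j)\,dx_j=(-1)^{|J|}\int K_J(t)\prod_{j\notin J}d\nu_{g_j}(t_j),$$
where $t_j=x_j$ for $j\in J$. Part (c) now follows from Lemma 5.1 and $h_j\le\rho(t_j)$.

For $J=\emptyset$, the identity reads
$$\Phi_\rho(g_1,\dots,g_k)=\int_\Delta\prod_jh_j(t)\ \prod_jd\nu_{g_j}(t_j)\ge0 .$$
If the $g_j$ are constant on the intervals of a common partition into at most $k$ intervals, then on $(0,1)$ all the $\nu_{g_j}$ are supported on one set of at most $k-1$ points. A point of $\Delta$ has $k$ distinct coordinates, so the integral vanishes. This proves (a).

Under the assumptions of (b), the box $I_1\times\dots\times I_k$ lies in $\Delta$. On this box, (5.1) gives $h_j(t)\ge\tau_{I_j}(t_j)/3$. Restricting the integral to the box proves (b). □

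## 6 Extension to discrete cubes.

The upper bound also holds on $[m]^n$, with no dependence on $m$. Call a distribution on $[m]^n$ a *$k$-histogram* if each axis can be divided into at most $k$ intervals so that the probabilities are constant on the resulting cells.

**Theorem 6.1.** *For every $m$, testing whether a monotone distribution on $[m]^n$ is a $k$-histogram can be done within a constant factor of the bound in part 1 of Theorem 1.1.*

*Proof.* Spread the mass of each point uniformly over its cell in the regular $m$-grid. This gives a monotone density $f$ from which we can sample. If the input is a $k$-histogram, then $f$ is $k$-discrete.

Suppose the input is $\varepsilon$-far. By Lemma 3.1, $\sum_i\sum_{I\in P_i}\theta_{g_i}(I)\ge\varepsilon$ for every $k$-grid whose cut points are multiples of $1/m$. For any partition $P$, the sum $\sum_{I\in P}\theta_{g_i}(I)$ is the $\nu_{g_i}$-integral of the distance to the nearest cut point, counting $0$ and $1$. The measure $\nu_{g_i}$ is supported on multiples of $1/m$. So rounding each cut point to the nearest multiple at most doubles the sum. Hence $\sum_iD(g_i)\ge\varepsilon/2$.

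The proofs of Theorems 3.2 and 3.3 use farness only through (3.1). We may therefore run those testers with parameter $\varepsilon/2$. □

## 7 Conclusions.

Monotonicity makes it possible to recognize a discrete distribution inside a continuous one with polynomially many samples. For the regular grid with $k\ge2$, the tester of [1] is optimal. For a hidden grid with fixed $k\ge2$, the optimal exponent of $n$ is $2-1/k$.

Two questions remain. Our bounds for growing $k$ differ by a power of $\min\{k,\log(nk)\}$, which we have not optimized. Also, the hard densities of Section 4 have exponentially thin cells. We do not know the complexity when every grid interval is promised to have length $\Omega(1/k)$. A third direction is tolerant testing, where already estimating the distance of a monotone distribution from uniform needs superpolynomially many samples [15].
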